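\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assum}{A\hspace{-2pt}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\PFLSA}{\textsf{PF-LSA}}

\title{One Inequality for Both Worlds:\\ A Short Analysis of Personalized Federated LSA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit \PFLSA, the method of Labbi, Mangold and Moulines for personalized federated linear stochastic approximation (LSA). Their main theorem bounds its mean squared error, at any level of heterogeneity, by a fast transient, a slow transient and a variance term. We give a short proof of this theorem, explicit constants included. The proof regards the mixing of updates as a preconditioner and expands one square in the corresponding norm. The resulting inequality, applied to three orthogonal projections, controls all three terms. It also yields more than the original statement: the variance term does not depend on the heterogeneity.
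\end{abstract}

\section{Introduction}

Linear stochastic approximation (LSA) solves a linear system from noisy observations of its coefficients. Temporal difference (TD) learning is a standard example \citep{bhandari}. When several agents face related systems, sharing updates can reduce the number of observations that each of them needs \citep{khodadadian,scafflsa}. The personalized problem asks for this gain while every agent still targets the solution of its own system.

\citet{labbi} address this problem with \PFLSA, in which each agent moves along a mixture of its own update and the network average. Their main result is the unified all-heterogeneity bound (their Theorem~4.4, stated with explicit constants as Theorem~B.2). It shows that the error common to all agents is forgotten quickly, and that the slowly decaying remainder is small when the agents are similar.

The original proof first establishes the contraction of a Lyapunov function with a free weight $\lambda$, subject to two admissibility conditions. This step splits the increment into five terms and compares $\lambda$ with the mixing parameter case by case. Another case analysis produces an admissible $\lambda$, and a second drift computation treats the average error. The two recursions, each carrying its own noise terms, are then convolved.

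In this work, we start from the observation that \PFLSA{} is LSA on the product space, preconditioned by a symmetric operator $M$. In the norm defined by $M^{-1}$, the preconditioner cancels from the drift. We use this as follows:
\begin{itemize}
\item We replace both drift computations by one inequality, valid for three projections (Lemma~\ref{lem:step}). It has no free weight and needs no case analysis.
\item We treat the additive noise once, by a telescoping sum. It never enters the coupled recursions, which are then solved by a subtraction.
\item We obtain Theorem~\ref{thm:main}, which implies the bound of \citet{labbi} term by term (Corollary~\ref{cor:original}) and removes the heterogeneity factor from its variance.
\end{itemize}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:background} fixes the setting. Section~\ref{sec:analysis} presents the analysis, whose proofs are completed in Appendices~\ref{app:step} and~\ref{app:main} without appeal to any outside result. Section~\ref{sec:td} treats TD learning and Section~\ref{sec:conclusion} concludes.

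\section{Related Work}
\label{sec:related}

\paragraph{Federated and Personalized LSA.}
\citet{khodadadian} and \citet{scafflsa} study agents that learn one shared solution, and \citet{zhang} study personalized solutions. The closest work is \citet{labbi}, which contains the only earlier proof of the theorem that we know of. From it we keep the splitting of the error into consensus and disagreement, the centering of the local matrices in the cross term, and the plan of bounding the disagreement before the consensus. Our quantity $U_t$ in Appendix~\ref{app:main} has the form of their Lyapunov function, and one instance of Lemma~\ref{lem:step} is a counterpart of their Lemma~B.1 without additive noise. Here the decay of $U_t$ comes from adding the other two instances.

\paragraph{Mixing as Preconditioning.}
The preconditioning viewpoint is known in personalized convex optimization. \citet{even} mix gradients with a matrix $\Lambda\Lambda^\top$ and recognize stochastic gradient descent after a change of variables. \citet{bietti} train global and local parameters with different step sizes, and bound the risk of the averaged iterate using a norm adapted to these step sizes. We apply the same idea to non-symmetric systems and to the last iterate, where projections are needed to separate the two rates.

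\paragraph{Bias--Variance Decompositions.}
Expressing the variance as a sum over trajectories without additive noise is a standard device for least-squares regression \citep{bach,defossez,jain}. Lemma~\ref{lem:split} is a variant of it, arranged so that the bias keeps the coefficient one.

\section{Background on Personalized Federated LSA}
\label{sec:background}

Each agent $c\in[N]$ seeks the solution $\theta_c^\star\in\R^d$ of $\bar A_c\theta_c^\star=\bar b_c$. At time $t\ge1$ it draws a sample $Z_c^t$ and observes $A_c(Z_c^t)$ and $b_c(Z_c^t)$. We write $\varepsilon_c(z)=A_c(z)\theta_c^\star-b_c(z)$ for the noise at the solution, and $\|\cdot\|_2$ for the Euclidean norm and its operator norm. The assumptions are those of \citet{labbi}.

\begin{assum}
There are $a,\eta_\infty>0$ with $\eta_\infty a\le1/2$ such that
$\E^{1/2}\|(I-sA_c(Z_c^1))v\|_2^2\le(1-sa)\|v\|_2$
for all $s\in(0,\eta_\infty)$, $c\in[N]$ and $v\in\R^d$.
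\end{assum}

\begin{assum}
The sequences $(Z_c^t)_{t\ge1}$ are i.i.d.\ and independent across agents. For every $c\in[N]$,
\[
\E A_c(Z_c^1)=\bar A_c,\qquad \E b_c(Z_c^1)=\bar b_c,\qquad
\sup_z\|A_c(z)\|_2\le C_A<\infty,\qquad \E\|\varepsilon_c(Z_c^1)\|_2^2<\infty .
\]
\end{assum}

Their constant $C_A$ also bounds $\|A_c(z)-\bar A_c\|_2$, which we do not need. For a unit vector $v$, expanding the square in A1 gives $1-2s\,v^\top\bar A_cv\le(1-sa)^2$. Letting $s\to0$, as they do, we get
\begin{equation}
\label{eq:coercive}
v^\top\bar A_cv\ge a\|v\|_2^2\qquad\text{for all }v\in\R^d .
\end{equation}
This is our only use of A1. It shows that $\theta_c^\star$ exists and is unique, and that $a\le C_A$. With $\bar A=\frac1N\sum_c\bar A_c$, the levels of noise and heterogeneity are
\[
\bar\sigma^2=\frac1N\sum_{c=1}^N\E\|\varepsilon_c(Z_c^1)\|_2^2,
\qquad
\zeta=\max_{c\in[N]}\|\bar A_c-\bar A\|_2 .
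\]

\section{The \PFLSA{} Algorithm as Preconditioned LSA}
\label{sec:analysis}

Fix a step size $\eta>0$, a mixing parameter $0<\beta\le1$ and deterministic starting points $\theta_c^0$. The iterates of \PFLSA{} are
\[
\theta_c^{t+1}=\theta_c^t-\eta\beta\,g_c^{t+1}-\frac{\eta(1-\beta)}{N}\sum_{c'=1}^Ng_{c'}^{t+1},
\qquad
g_c^{t+1}=A_c(Z_c^{t+1})\theta_c^t-b_c(Z_c^{t+1}).
\]
The individual errors, the consensus error and the disagreement are
\[
e_c^t=\theta_c^t-\theta_c^\star,\qquad
\bar e^t=\frac1N\sum_{c=1}^Ne_c^t,\qquad
D^t=\frac1N\sum_{c=1}^N\|e_c^t-\bar e^t\|_2^2 .
\]
We work in $(\R^d)^N$ with the inner product $\langle u,v\rangle=\frac1N\sum_cu_c^\top v_c$ and its norm $\|\cdot\|$. Let $P$ be the orthogonal projection that replaces each block by the average of the blocks, and let $Q=I-P$. For $e^t=(e_c^t)_c$ we have $\|Pe^t\|^2=\|\bar e^t\|_2^2$ and $\|Qe^t\|^2=D^t$.

Set $\cA^t=\operatorname{diag}(A_c(Z_c^t))_c$, $\bar\cA=\operatorname{diag}(\bar A_c)_c$ and $\varepsilon^t=(\varepsilon_c(Z_c^t))_c$. The algorithm becomes
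\begin{equation}
\label{eq:error}
e^{t+1}=e^t-\eta M(\cA^{t+1}e^t+\varepsilon^{t+1}),
\qquad
M=\beta I+(1-\beta)P=P+\beta Q .
\end{equation}

\subsection{The Additive Noise Can Be Set Aside}

We compare \eqref{eq:error} with a recursion that has no additive noise and a larger multiplicative noise:
\begin{equation}
\label{eq:aux}
u^{t+1}=u^t-\eta M\cB^{t+1}u^t,
\qquad
\cB^t=\bar\cA+\sqrt2\,(\cA^t-\bar\cA).
\end{equation}
We write $(\cA,\cB,\varepsilon)$ for a generic copy of $(\cA^t,\cB^t,\varepsilon^t)$. Then $\E\cB=\bar\cA$, and for every fixed $u$,
\begin{equation}
\label{eq:moment}
\E\|\cB u\|^2=\|\bar\cA u\|^2+2\,\E\|(\cA-\bar\cA)u\|^2\le2\,\E\|\cA u\|^2\le2C_A^2\|u\|^2 .
\end{equation}
Let $m_k(u)=\E\|u^k\|^2$ when $u^0=u$. This is a nonnegative quadratic form in $u$, and conditioning on the first step gives $m_{k+1}(u)=\E\,m_k(u-\eta M\cB u)$.

\begin{lemma}[Bias and variance]
\label{lem:split}
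Assume A1 and A2. For every $t\ge0$,
\[
\E\|e^t\|^2\le m_t(e^0)+2\eta^2\sum_{k=0}^{t-1}\E\,m_k(M\varepsilon).
\]
\end{lemma}

\begin{proof}
Fix $u$, and set $z=u-\eta M\bar\cA u$ and $\xi=\eta M(\cA-\bar\cA)u$, so that $u-\eta M\cB u=z-\sqrt2\,\xi$. Since $\xi$ and $\varepsilon$ are centered,
\begin{align*}
\E\,m_k\big(u-\eta M(\cA u+\varepsilon)\big)
&=m_k(z)+\E\,m_k(\xi+\eta M\varepsilon)\\
&\le m_k(z)+2\,\E\,m_k(\xi)+2\eta^2\,\E\,m_k(M\varepsilon)
=m_{k+1}(u)+2\eta^2\,\E\,m_k(M\varepsilon).
\end{align*}
Each sample is independent of the past, so $\E\,m_k(e^{t-k})\le\E\,m_{k+1}(e^{t-k-1})+2\eta^2\,\E\,m_k(M\varepsilon)$. Sum over $0\le k<t$.
\end{proof}

We call the two terms of Lemma~\ref{lem:split} the bias and the variance. The factor $\sqrt2$ in \eqref{eq:aux} pays for any correlation between $\cA$ and $\varepsilon$.

\subsection{Non-Asymptotic Convergence Rates}

\paragraph{One-Step Inequality.}
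For $R\in\{P,Q,I\}$, let $\Phi_R(u)=\langle Ru,M^{-1}u\rangle$. Explicitly,
\[
\Phi_P(u)=\|Pu\|^2,\qquad \Phi_Q(u)=\|Qu\|^2/\beta,\qquad \Phi_I=\Phi_P+\Phi_Q .
\]
The operator $RM$ has norm at most $\beta_R$, where $\beta_P=\beta_I=1$ and $\beta_Q=\beta$.

\begin{lemma}[One step, three projections]
\label{lem:step}
Assume A1 and A2, and let $0<\eta\le a/(16C_A^2)$. For $R\in\{P,Q,I\}$ and every $u$,
\[
\E\,\Phi_R(u-\eta M\cB u)\le\Phi_R(u)-\eta a\|Ru\|^2+\frac{\eta a}{3}\,\mu_R\|u-Ru\|^2,
\qquad
\mu_R=\frac{4\zeta^2}{a^2}+\frac{6\eta\beta_RC_A^2}{a}.
\]
\end{lemma}

The proof, in Appendix~\ref{app:step}, is the expansion of a square. For $R=I$ the last term vanishes, so $\Phi_I$ decreases in expectation by at least $\eta a\|u\|^2$ \emph{whatever the heterogeneity}. This instance alone bounds the variance. Together with the other two, it also bounds the bias, and we obtain the following result in Appendix~\ref{app:main}.

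\begin{theorem}[All-heterogeneity bound]
\label{thm:main}
Assume A1 and A2. Let $0<\eta\le a/(16C_A^2)$ and $0<\beta\le1$, and set
\[
\mu=\frac{4\zeta^2}{a^2}+\frac{6\eta\beta C_A^2}{a},
\qquad
U_0=\Big(\mu+\frac32\Big)D^0+\beta\mu\|\bar e^0\|_2^2 .
\]
Then, for every $t\ge0$,
\[
\frac1N\sum_{c=1}^N\E\|e_c^t\|_2^2
\le(1-\eta a)^t\|\bar e^0\|_2^2
+\Big(1-\frac{\eta\beta a}{2}\Big)^tU_0
+\frac{2\eta}{a}\Big[\beta\Big(1-\frac1N\Big)+\frac1N\Big]\bar\sigma^2 .
\]
\end{theorem}

\paragraph{The Original Bound.}
Theorem~\ref{thm:main} involves no auxiliary weight. It implies the bound of \citet{labbi} for all of their admissible weights at once.

\begin{corollary}[Theorems 4.4 and B.2 of \citealp{labbi}]
\label{cor:original}
Assume A1 and A2. Let $0<\eta<\min\{\eta_\infty,a/(16C_A^2)\}$ and $0<\beta\le1$, and let $\lambda>0$ satisfy
\begin{equation}
\label{eq:lambda}
(1-\lambda)\zeta\le\frac{a\sqrt\lambda}{2},
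\qquad
\frac{\eta C_A^2}{a}\,\frac{\max\{\beta,\lambda\}}{\lambda}\le\frac16 .
\end{equation}
Then, for every $t\ge0$,
\begin{align*}
\frac1N\sum_{c=1}^N\E\|e_c^t\|_2^2
&\le(1-\eta a)^t\|\bar e^0\|_2^2
+\Big(2+\frac{8\zeta^2}{a^2}\Big)\Big(1-\frac{\eta\beta a}{2}\Big)^t\big(D^0+\beta\lambda\|\bar e^0\|_2^2\big)\\
&\quad+\frac{2\eta}{aN}\bar\sigma^2
+\frac{2\eta}{a}\Big(2+\frac{4\zeta^2}{a^2}\Big)\Big[\beta\Big(1-\frac1N\Big)+\frac\lambda N\Big]\bar\sigma^2 .
\end{align*}
The second line may be replaced by $\frac{2\eta}{a}(\beta+\frac1N)\bar\sigma^2$.
\end{corollary}

The displayed inequality is their Theorem~B.2. After the replacement it gives their Theorem~4.4, without the factor $1+\zeta^2/a^2$ that multiplies the variance there.

\paragraph{Sample Complexity.}
Since the variance no longer depends on $\zeta$, one step size serves in both the low- and the high-heterogeneity regime.

\begin{corollary}[Sample complexity in both regimes]
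\label{cor:complexity}
Assume A1 and A2. Let $\epsilon>0$, $\beta=1/N$ and $\eta=\min\{a/(16C_A^2),\,aN\epsilon/(12\bar\sigma^2)\}$. Then $\frac1N\sum_c\E\|e_c^T\|_2^2\le\epsilon$ whenever
\[
T\ge\frac{L}{a^2}\max\Big\{16C_A^2,\frac{12\bar\sigma^2}{N\epsilon}\Big\},
\qquad
L=\max\Big\{\log\frac{3\|\bar e^0\|_2^2}{\epsilon},\;2N\log\frac{3U_0}{\epsilon}\Big\}.
\]
\end{corollary}

If $U_0\le\epsilon/3$, the term in $1/\epsilon$ is $\widetilde{\mathcal O}(\bar\sigma^2/(a^2N\epsilon))$, which is a linear speedup. In all cases it is $\widetilde{\mathcal O}(\bar\sigma^2/(a^2\epsilon))$, as for agents learning alone, and $\zeta$ appears only inside a logarithm. For $\zeta\ge a/2$, the corresponding term in Corollary~4.8 of \citet{labbi} is $\widetilde{\mathcal O}(\zeta^2\bar\sigma^2/(a^4\epsilon))$.

\section{Application to Personalized Federated TD Learning}
\label{sec:td}

Suppose that each agent evaluates a policy in its own Markov decision process, with discount $\gamma\in(0,1)$ and rewards in $[0,1]$. Independently of the others, it observes i.i.d.\ transitions $Z=(s,r,s')$, with $s$ drawn from its stationary distribution. For a feature map $\varphi$ with $\|\varphi(s)\|_2\le1$, TD(0) corresponds to
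\[
A_c(Z)=\varphi(s)\big(\varphi(s)-\gamma\varphi(s')\big)^\top,\qquad b_c(Z)=r\,\varphi(s).
\]
Assume that $\E[\varphi(s)\varphi(s)^\top]\succeq\nu I$ for every agent, with $\nu>0$. Then A1 and A2 hold with $a=(1-\gamma)\nu/2$, $\eta_\infty=(1-\gamma)/4$ and $C_A=1+\gamma$; see \citet{scafflsa} and Claim~5.1 of \citet{labbi}. With the parameters of Corollary~\ref{cor:complexity}, the average mean squared error is therefore at most $\epsilon$ as soon as
\[
T\ge\frac{L}{(1-\gamma)^2\nu^2}\max\Big\{64(1+\gamma)^2,\frac{48\bar\sigma^2}{N\epsilon}\Big\},
\]
however different the environments are.

\section{Conclusion and Perspectives}
\label{sec:conclusion}

Once the mixing step is read as a preconditioner, the guarantee for \PFLSA{} follows from one drift inequality, and heterogeneity enters the bound only through the size of the slow transient. Lemma~\ref{lem:split} and the instance $R=I$ of Lemma~\ref{lem:step} use only that $M$ is symmetric with $0\prec M\preceq I$, so they also apply to other mixing patterns. The treatment of the noise does rely on linearity and on i.i.d.\ samples, and we leave Markovian data open.

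\appendix

\section{The One-Step Inequality}
\label{app:step}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write $v=Ru$ and $w=u-Ru$, which are orthogonal. The operators $R$ and $M$ are self-adjoint and commute, so
\[
\Phi_R(u-\eta M\cB u)=\Phi_R(u)-2\eta\langle v,\cB u\rangle+\eta^2\langle RM\cB u,\cB u\rangle .
\]
The operator $\bar\cA_0=\operatorname{diag}(\bar A,\dots,\bar A)$ also commutes with $R$, hence $\langle v,\bar\cA_0w\rangle=0$. By \eqref{eq:coercive} and the definition of $\zeta$,
\[
\E\langle v,\cB u\rangle=\langle v,\bar\cA v\rangle+\langle v,(\bar\cA-\bar\cA_0)w\rangle\ge a\|v\|^2-\zeta\|v\|\|w\| .
\]
Together with \eqref{eq:moment}, this gives
\[
\E\,\Phi_R(u-\eta M\cB u)\le\Phi_R(u)-2\eta a\|v\|^2+2\eta\zeta\|v\|\|w\|+2\eta^2\beta_RC_A^2\big(\|v\|^2+\|w\|^2\big).
\]
Now use $2\zeta\|v\|\|w\|\le\frac{3a}{4}\|v\|^2+\frac{4\zeta^2}{3a}\|w\|^2$. The coefficient of $\|w\|^2$ becomes $\eta a\mu_R/3$. The coefficient of $\|v\|^2$ is at most $-\eta a$, because $2\eta\beta_RC_A^2\le a/8$.
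\end{proof}

\section{Convergence of \PFLSA}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $h=\eta a$, so that $h\le1/16$, and note that $\mu=\mu_Q$. We bound the two terms of Lemma~\ref{lem:split}. In both bounds we apply Lemma~\ref{lem:step} along \eqref{eq:aux}, conditionally on the past.

\medskip\noindent\textbf{Bounding the variance.}
For any starting point $u^0=u$, the instance $R=I$ gives $h\,m_k(u)\le\E\,\Phi_I(u^k)-\E\,\Phi_I(u^{k+1})$. Summing yields $\sum_{k<t}m_k(u)\le\langle u,M^{-1}u\rangle/h$, and therefore
\[
2\eta^2\sum_{k=0}^{t-1}\E\,m_k(M\varepsilon)\le\frac{2\eta}{a}\,\E\langle M\varepsilon,\varepsilon\rangle
=\frac{2\eta}{a}\Big[\beta\Big(1-\frac1N\Big)+\frac1N\Big]\bar\sigma^2 .
\]
The equality uses $\E\|\varepsilon\|^2=\bar\sigma^2$ and $\E\|P\varepsilon\|^2=\bar\sigma^2/N$, the blocks of $\varepsilon$ being independent and centered.

\medskip\noindent\textbf{Bounding the bias.}
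Start \eqref{eq:aux} at $u^0=e^0$, and let $x_t=\E\|Pu^t\|^2$ and $y_t=\E\|Qu^t\|^2$. Thus $x_0=\|\bar e^0\|_2^2$ and $y_0=D^0$. The instances $R=P,Q,I$ read
\begin{align}
x_{t+1}&\le(1-h)x_t+h\mu_Py_t/3,\label{eq:P}\\
y_{t+1}&\le y_t-h\beta(y_t-\mu x_t/3),\label{eq:Q}\\
\beta x_{t+1}+y_{t+1}&\le\beta x_t+y_t-h\beta(x_t+y_t).\label{eq:I}
\end{align}
Set $K=\mu+3/2$, $U_t=Ky_t+\beta\mu x_t$ and $\rho=1-h\beta/2$. Adding $3/2$ times \eqref{eq:Q} to $\mu$ times \eqref{eq:I} gives
\[
U_{t+1}\le U_t-h\beta(Ky_t+\mu x_t/2)\le\rho\,U_t,
\qquad\text{so}\qquad
y_t\le\rho^tU_0/K .
\]
Let $s_t=(K-1)\rho^tU_0/K$. We have $\mu_P/3\le(\mu+3/8)/3\le(K-1)/2$, so \eqref{eq:P} and $\beta\le1$ give
\[
x_{t+1}\le(1-h)x_t+\frac h2\,s_t,
\qquad
s_{t+1}\ge(1-h)s_t+\frac h2\,s_t .
\]
Subtracting, $x_{t+1}-s_{t+1}\le(1-h)(x_t-s_t)$. Hence $x_t\le(1-h)^tx_0+s_t$, and
\[
m_t(e^0)=x_t+y_t\le(1-h)^t\|\bar e^0\|_2^2+\rho^tU_0 .\qedhere
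\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
Let $\kappa=\zeta/a$. We have $4(1-2\lambda)\kappa^2\le\lambda$: this is trivial for $\lambda>1$, and otherwise follows by squaring the first condition in \eqref{eq:lambda}. The second condition gives $6\eta\beta C_A^2/a\le\lambda$. Adding the two yields $\mu\le(2+8\kappa^2)\lambda$. Moreover, $\mu+\frac32\le4\kappa^2+\frac38+\frac32\le2+8\kappa^2$. Therefore
\[
U_0\le(2+8\kappa^2)\big(D^0+\beta\lambda\|\bar e^0\|_2^2\big).
\]
The variance term of Theorem~\ref{thm:main} is at most each of the two variance terms in the corollary.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complexity}]
For $\beta=1/N$, the three terms of Theorem~\ref{thm:main} at time $T$ are at most
\[
\exp(-\eta aT)\,\|\bar e^0\|_2^2,\qquad
\exp\Big(-\frac{\eta aT}{2N}\Big)U_0,\qquad
\frac{4\eta\bar\sigma^2}{aN}.
\]
The condition on $T$ reads $\eta aT\ge L$, which bounds each of the first two by $\epsilon/3$. The choice of $\eta$ does the same for the third.
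\end{proof}

\end{document}
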